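# Which Postulates Survive Every Restriction on Choice? The Connective-Free and the Local Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a restricted choice structure, only some sets of alternatives can be returned as a choice. Sauerwald, Skiba, Fermé and Meyer showed that linear orders on sets yield choice functions under every such restriction. We ask which other rationality postulates come with the same guarantee. Assuming their four basic axioms, which include reciprocity, we give complete answers for two languages of universal postulates.

For connective-free postulates on arbitrary structures, there are exactly two maximal guaranteed systems (in ZFC): linear choice with a conservative, or with a radical, attitude towards the fallback. Local postulates may use Boolean connectives but use the fallback only to classify alternatives. On finite structures, such postulates are guaranteed exactly when they all hold for one of finitely many rules that lift an order on alternatives to sets. If they do not refer to the content of the fallback, there are exactly four maximal systems, all lexicographic. In both settings, deciding whether finitely many postulates are guaranteed is coNP-complete.

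## 1 Introduction

A restricted choice structure $\langle A,\mathbb S,\mathbb E\rangle$ has alternatives $A$, a family $\mathbb S$ of inputs, and a family $\mathbb E$ of realizable sets [1]. A choice function returns a realizable subset of its input. If there is none, it returns a fixed fallback $K$.

**Example 1.1.** A student is enrolled in $K=\{\texttt{logic},\texttt{music}\}$. Besides $K$, the registrar accepts only the packages $\{\texttt{logic}\}$, $\{\texttt{music},\texttt{physics}\}$ and $\{\texttt{algebra},\texttt{physics}\}$. When her timetable changes, she must pick a package within the set $S$ of courses that still fit. She wants principles for doing so that she can follow whichever packages are offered. ■

Familiar principles do not have this property. For instance, AGM revision [2] exists only in particular epistemic spaces [3]. Sauerwald, Skiba, Fermé and Meyer [1] therefore propose to choose by a linear order on realizable sets. They axiomatize these choice functions and prove that they exist under every restriction.

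This gives one system of postulates whose satisfiability is guaranteed, and it raises three questions. Can the system be strengthened without losing the guarantee? Does some other guaranteed system conflict with linearity? Is it necessary to order sets, of which there may be exponentially many, instead of alternatives?

Earlier work mostly fixes the postulates and asks for which spaces or logics they are realizable or have the intended semantics [3,4,5]. We vary the postulates over a whole language. The closest work in this respect is by Geist and Endriss [6] on ranking sets of objects. Their preservation theorem transfers an impossibility from a small domain to all larger ones. Our theorems decide possibility as well.

The proofs use Ramsey theory. Using it to make an arbitrary procedure depend only on an order is an idea known from Yao [7]. Nešetřil, Prömel, Rödl and Voigt [8] showed that linear orders on large cubes have lexicographic forms on subcubes. Their theorems start from a single order on all sets. In our problem the choice need not be linear and may depend on all of $\mathbb E$, and the main work is to overcome these two obstacles. For infinite structures we adapt the use of free sets for finite posets, as in Gillibert and Wehrung [9].

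Throughout, we assume the basic axioms (SS0)–(SS3) of [1]. The contributions are the following.

- **[Arbitrary Structures]** There are exactly two maximal guaranteed systems of connective-free postulates. Both extend linear choice, and they differ only in how they treat subsets of $K$ (Theorem 4.2). Apart from this, no connective-free postulate can be added to the axioms of [1] (Corollary 4.3).
- **[Finite Structures]** A system of local postulates is guaranteed on finite structures if and only if it holds for one of finitely many liftings (Theorem 5.3). Hence an order on the alternatives always suffices for such systems. For postulates that ignore the content of $K$, exactly four maximal systems remain (Theorem 5.4).
- **[Decidability]** Both guarantee problems are coNP-complete (Theorem 6.1).

Section 2 recalls restricted choice, and Section 3 defines guaranteed postulates. Sections 4 and 5 contain the two classifications. Section 6 gives applications, and Section 7 concludes. Full proofs of the main theorems are in the supplementary material.

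## 2 Background on Restricted Choice

We work in ZFC. A *restricted choice structure* is a triple $\langle A,\mathbb S,\mathbb E\rangle$ with $\emptyset\ne\mathbb E\subseteq\mathbb S\subseteq\mathcal P(A)$. We always fix a fallback $K\in\mathbb E$. An input is *feasible* if it has a realizable subset. We call $\nabla:\mathbb S\to\mathbb E$ *basic* if it satisfies the following axioms from [1]:

- **(SS0)** If $S$ is feasible, then $\nabla(S)\subseteq S$.
- **(SS1)** If $\nabla(S)\not\subseteq S$, then $\nabla(S)=K$.
- **(SS2)** If $K\subseteq S$, then $\nabla(S)=K$.
- **(SS3)** If $\nabla(S)\subseteq T$ and $\nabla(T)\subseteq S$, then $\nabla(S)=\nabla(T)$.

The last axiom is *reciprocity*. The values of $\nabla$ are its *outputs*.

We call $\nabla$ *linear* if there is a linear order on $\mathbb E$ with least element $K$ such that $\nabla(S)$ is the least realizable subset of $S$ for feasible $S$, and is $K$ otherwise. These are the $K$-minimal linear choice functions of [1]. They are basic.

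**Lemma 2.1.** *For every basic $\nabla$ and all $S,T\in\mathbb S$:*

- *(a) If $\nabla(S)\subseteq T\subseteq S$, then $\nabla(T)=\nabla(S)$.*
- *(b) $\nabla(\nabla(S))=\nabla(S)$.*
- *(c) $\nabla(S)\ne K$ if and only if $S$ is feasible and $K\not\subseteq S$.*

*Proof.* In (a), $T$ is feasible, so $\nabla(T)\subseteq T\subseteq S$ and (SS3) applies. Statement (b) follows from (a) if $\nabla(S)\subseteq S$, and from (SS1) and (SS2) otherwise. Statement (c) is immediate from (SS0)–(SS2). □

We call the inputs in (c) *open*. They are the inputs on which the basic axioms do not already prescribe the fallback.

## 3 Guaranteed Postulates

**Definition 3.1.** A *postulate* is a statement "for all $S_1,\dots,S_n\in\mathbb S$: $\varphi$", where $\varphi$ is a Boolean combination of inclusions between terms. Terms are built from the $S_i$, the $\nabla(S_i)$ and $K$ by $\cup$, $\cap$ and $\setminus$. A postulate is

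- *connective-free* if $\cup$, $\cap$ and $\setminus$ do not occur;
- *local* if $\varphi$ has the form "if $\nabla(S_i)\neq K$ for all $i\in I$, then $\psi$", where the terms of $\psi$ are built from the variables and the $\nabla(S_i)$ with $i\in I$ by $\cup$, $\cap$, $\setminus$ and the operation $t\mapsto t\cap K$;
- *neutral* if it is local and $K$ does not occur in $\psi$.

Expressions such as $\nabla(S\cup T)$ or $\nabla(\nabla(S))$ abbreviate the use of a further variable and an equation.

Connective-free postulates need only entailment, so they make sense in any logic. They include (SS1)–(SS3) and the acyclicity scheme (SS5E) of [1], because $S\cup T\subseteq U$ is a pair of inclusions. A local postulate speaks about open inputs, and it sees $K$ only as a colouring of the alternatives in the sets it mentions. It can say $t\subseteq K$, but not $K\subseteq t$.

**Definition 3.2.** A set $\Sigma$ of postulates is *guaranteed* if, for every restricted choice structure and every $K\in\mathbb E$, some basic function satisfies $\Sigma$. It is *finitely guaranteed* if this holds whenever $A$ is finite.

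Postulates are inherited by smaller domains, so it suffices to consider $\mathbb S=\mathcal P(A)$.

**Example 3.3.** The Or rule for open inputs, $\nabla(S\cup T)\subseteq\nabla(S)\cup\nabla(T)$, is neutral and not finitely guaranteed. Let $\{1,2\}$, $\{3,4\}$ and $K=\{5\}$ be the realizable sets. By symmetry, assume $\nabla(\{1,2,3,4\})=\{1,2\}$. Then $S=\{1,3,4\}$ and $T=\{2,3,4\}$ violate the rule. ■

## 4 Axiomatics of Guaranteed Choice on Arbitrary Structures

We use the following connective-free postulates:

- **(Con)** If $\nabla(T)\subseteq S$ and $\nabla(T)\subseteq K$, then $\nabla(S)\subseteq K$.
- **(Rad1)** If $\nabla(T)\subseteq\nabla(S)$ and $\nabla(T)\subseteq K$, then $\nabla(S)\subseteq K$.
- **(Rad2)** If $\nabla(T)\subseteq S$ and $\nabla(S)\subsetneq K$, then $\nabla(T)\subseteq K$.

By (Con), the choice stays within $K$ whenever it can. By (Rad1), an output that leaves $K$ contains no output that lies within $K$. By (Rad2), a proper part of $K$ is chosen only as a last resort.

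A linear function is *conservative* if it satisfies (Con), and *radical* if it satisfies (Rad1) and (Rad2). By Lemma 2.1(b), (Con) implies (Rad1).

**Proposition 4.1.** *Every restricted choice structure has a conservative and a radical function, for every $K\in\mathbb E$.*

*Proof.* Call a realizable set *inner* if it is a proper subset of $K$, and *remote* if it contains no realizable subset of $K$. Well-order $\mathbb E$ in four blocks: $K$, the inner sets, the remote sets, the rest. A set in the last block contains $K$ or an inner set, so it is never chosen. The resulting function satisfies (Con). Exchanging the two middle blocks gives (Rad1) and (Rad2). □

In Example 1.1, let $S=\{\texttt{logic},\texttt{algebra},\texttt{physics}\}$. Then (Con) forces $\nabla(S)=\{\texttt{logic}\}$, whereas (Rad2) forces $\nabla(S)=\{\texttt{algebra},\texttt{physics}\}$. The two attitudes are thus incompatible. Our first main theorem says that there is no third one.

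**Theorem 4.2.** *There is a restricted choice structure $\mathcal R^*$ with a fallback $K^*$ such that the following are equivalent for every set $\Sigma$ of connective-free postulates:*

- *(a) $\Sigma$ is guaranteed.*
- *(b) Some basic function for $\mathcal R^*$ and $K^*$ satisfies $\Sigma$.*
- *(c) All conservative functions satisfy $\Sigma$, or all radical functions satisfy $\Sigma$.*

*In particular, there are exactly two maximal guaranteed sets of connective-free postulates.*

*Proof (outline).* The realizable sets of $\mathcal R^*$ form two copies of the finite subsets of $\aleph_\omega$, one inside $K^*$ and one not. A basic function well-orders its outputs, and each copy reaches some ordinal height. A free set argument finds every finite ordered configuration of outputs arbitrarily high in each copy. Comparing the two heights decides whether all conservative or all radical configurations occur. See Section A.2. □

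**Corollary 4.3.** *A connective-free neutral postulate is guaranteed if and only if every linear function satisfies it.*

*Proof.* Linear functions always exist, which gives one direction. Conversely, let a linear function violate the postulate. Take new alternatives $u,v$. Add $u$ to every input and every realizable set, and add $\{v\}$ as the new fallback and least realizable set. The resulting linear function still violates the postulate. Its only output within the fallback is the fallback itself, so it is both conservative and radical. Now apply Theorem 4.2. □

**Example 4.4.** Consider the postulate that two outputs other than $K$ are comparable by inclusion whenever they contain a common output other than $K$. Some linear function has the outputs $\{1,2\}$, $\{1,3\}$, $\{1\}$ and $K=\{4\}$, so the postulate is not guaranteed.

Yet it is satisfiable whenever $\mathbb E$ is countable. Enumerate the realizable sets not containing $K$ as $E_1,E_2,\dots$. By shrinking finitely often, choose a realizable $D_i\subseteq E_i$ such that for each $j<i$, either $D_i\subseteq D_j$ or the two have no common realizable subset. Put $K,D_1,D_2,\dots$ first in the order, omitting repetitions. Hence $\mathcal R^*$ must have uncountably many realizable sets. ■

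## 5 Axiomatics of Guaranteed Choice on Finite Structures

With connectives and finitely many alternatives, much more can be guaranteed. We first describe the constructions that achieve this.

**Definition 5.1.** A *frame* is a finite linearly ordered set $(A,<)$ with an initial segment $K$. The elements of $K$ have the colour *in*, and the others have the colour *out*.

For $E,F\subseteq A$, give each $a\in E\cup F$ a *letter*. It consists of the colour of $a$ and one of $\mathsf l,\mathsf r,\mathsf b$, according to whether $a$ lies only in $E$, only in $F$, or in both. The *word* of $(E,F)$ lists these letters in the order $<$. The *pattern* of $(E,F)$ keeps only the first occurrence of each letter.

A pattern has at most six letters. The pattern of $(F,E)$ is the *mirror image* of that of $(E,F)$, obtained by exchanging $\mathsf l$ and $\mathsf r$.

**Definition 5.2.** A *table* $\tau$ is a set of patterns of $\subseteq$-incomparable pairs that contains exactly one pattern from each pair of mirror images. For incomparable $E,F$, write $E<_\tau F$ if the pattern of $(E,F)$ is in $\tau$. A *lifting* is a table for which $<_\tau$ is transitive on every $\subseteq$-antichain in every frame.

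Let $\tau$ be a lifting. Given a finite structure, order $A$ in any way that puts $K$ first. The associated *$\tau$-function* maps an open input to the $<_\tau$-least of its $\subseteq$-minimal realizable subsets, and all other inputs to $K$.

Every $\tau$-function is linear: list $K$, then the other minimal realizable sets according to $<_\tau$, then the rest. There are finitely many liftings. They can be listed effectively, since three sets and two colours determine at most 14 regions, and only the first element of each region matters.

**Theorem 5.3.** *A set $\Sigma$ of local postulates is finitely guaranteed if and only if there is a lifting $\tau$ such that all $\tau$-functions satisfy $\Sigma$.*

*Proof (outline).* Apply the guarantee to a very large structure. Two Ramsey theorems yield a copy of a given structure in which the choice between two sets depends only on their pattern, provided their union contains no third realizable set. Auxiliary sets and reciprocity remove this proviso. Since there are finitely many tables, one table serves all structures. See Section A.3. □

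For signs $s,t\in\{+,-\}$, define $\tau_{st}$ as follows. Let $a$ be the first element of the symmetric difference $E\triangle F$. Use the sign $s$ if $a$ is the first element of $E\cup F$, and the sign $t$ otherwise. The sign $+$ prefers the set containing $a$, and $-$ prefers the other set.

Thus $\tau_{st}$ compares first elements and breaks ties lexicographically, so it is a lifting. Let $\mathrm{Th}_{st}$ be the set of neutral postulates satisfied by all $\tau_{st}$-functions.

**Theorem 5.4.** *A set of neutral postulates is finitely guaranteed if and only if it is contained in one of $\mathrm{Th}_{++}$, $\mathrm{Th}_{+-}$, $\mathrm{Th}_{-+}$, $\mathrm{Th}_{--}$. None of these four sets contains another.*

The proof is in Section A.4.

One may also want postulates that mention $\mathbb E$, such as "if $S$ is open and $S\cap K\in\mathbb E$, then $\nabla(S)=S\cap K$". An *extended local* postulate is a local one whose part $\psi$ may also contain atoms $t\in\mathbb E$ and $|t|\le|t'|$. We do not classify these, but we show that they never force a departure from linearity. Without locality, even this fails.

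**Proposition 5.5.**

- *(a) If a set of extended local postulates is finitely guaranteed, then on every finite structure it is satisfied by a linear function.*
- *(b) There is a finitely guaranteed postulate that no linear function satisfies on a certain structure with three alternatives.*

The proof is in Section A.5. By (b), locality cannot be dropped from Theorem 5.3.

## 6 Applications in Knowledge Representation

### 6.1 Checking Postulates

The definition of a guarantee quantifies over all structures and all choice functions. The classifications replace this by a finite test.

**Theorem 6.1.** *It is coNP-complete to decide whether a finite set of connective-free postulates is guaranteed. The same holds for deciding whether a finite set of local postulates is finitely guaranteed.*

*Proof.* By Theorems 4.2 and 5.3, failure means that each of a fixed finite number of classes of functions contains a counterexample. It suffices to bound their size polynomially.

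Suppose a postulate fails at $S_1,\dots,S_n$. Keep as realizable only $K$ and the outputs $\nabla(S_i)$, and keep as inputs only these sets and the $S_i$. Keep one alternative witnessing each false inclusion in the postulate or between two of these sets. For a $\tau$-function, also keep, for each pair of outputs, the first alternative carrying each letter. This preserves the violation, the patterns and the choices on the remaining inputs. It also preserves linearity, (Con), (Rad1) and (Rad2). The resulting counterexample can be checked in polynomial time.

For hardness, replace the variables of a propositional formula by inclusions $X_j\subseteq Y_j$ between distinct set variables. The result is connective-free and local. It is guaranteed, or finitely guaranteed, exactly when the formula is a tautology. □

### 6.2 Guaranteed Postulates in Theory Change

A choice-based change operator [1] assigns to each $K$ a choice function $S\mapsto K\circ S$ with values in a family $\mathbb E_K\ni K$. The postulates (LCR1)–(LCR3) of [1] say that these functions are basic. The families $\mathbb E_K$ can be prescribed independently. Hence postulates about a single change step can be met together with (LCR1)–(LCR3), for all prescriptions, exactly when they are guaranteed.

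If sets are read as sets of models, (Con) is a form of preservation: no belief is given up if some reachable state entails both the old and the new information. By Theorem 4.2, an agent committed to (Con) can guarantee linear choice as well. She can guarantee no connective-free postulate beyond the consequences of these two commitments.

On finite structures she can do more. Consider minimal change in the style of Winslett [10], stated for open $S$ and $T$:

- **(MC)** If $\nabla(T)\subseteq S$, $\nabla(S)\cap K\subseteq\nabla(T)$ and $\nabla(T)\setminus K\subseteq\nabla(S)$, then $\nabla(T)=\nabla(S)$.

This postulate is local. It holds for the lifting that prefers, among two sets, the one agreeing with $K$ at their first difference. In Example 1.1, this lifting chooses $\{\texttt{music},\texttt{physics}\}$ from $\{\texttt{music},\texttt{algebra},\texttt{physics}\}$.

By Theorem 5.3, every finitely guaranteed local system has a realization of this kind. The agent stores only an order on the alternatives. Given the list $\mathbb E_K$, she computes her choice in polynomial time.

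## 7 Conclusion

We determined which postulates can be added to the basic axioms without losing the existence of restricted choice functions. For connective-free postulates on arbitrary structures, the axioms of [1] are optimal up to one decision about the fallback. For local postulates on finite structures, finitely many liftings account for everything that can be guaranteed.

Three cases are not classified here: postulates with connectives on infinite structures, general postulates that are neither local nor connective-free, and postulates for iterated change. Proposition 5.5(b) shows that the second case must involve non-linear choice.

## A Supplementary Material

### A.1 Background on Free Sets and Ramsey Theory

We use three classical theorems. Write $\theta^{+n}$ for the $n$-th cardinal successor of $\theta$.

**Theorem A.1 (Kuratowski [11]).** *Let $\theta$ be infinite, $n\ge1$ and $|M|=\theta^{+n}$. Let $\Phi$ assign a set of size at most $\theta$ to each finite subset of $M$. Then there are distinct $\alpha_1,\dots,\alpha_n\in M$ with $\alpha_j\notin\Phi(\{\alpha_k:k\ne j\})$ for all $j$.*

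**Theorem A.2 (Nešetřil–Rödl [12], Abramson–Harrington [13]).** *Let $\mathbf A$ and $\mathbf H$ be finite linearly ordered structures in a finite relational signature, and let $q\ge1$. There is such a structure $\mathbf H'$ for which every $q$-colouring of the induced copies of $\mathbf A$ is constant on those inside some induced copy of $\mathbf H$.*

By iteration, finitely many structures $\mathbf A$ can be treated at once.

An *$m$-parameter word of length $N$* is a map $\pi:\{1,\dots,N\}\to\{0,\dots,m\}$ in which the values $1,\dots,m$ all occur, with their first occurrences in this order. In a composition $v\circ\pi$ we put $v(0)=0$.

**Theorem A.3 (Graham–Rothschild [14]).** *For $k\le m$ there is $N$ such that every 2-colouring of the $k$-parameter words of length $N$ has the following property. For some $m$-parameter word $\pi$ of length $N$, all words $v\circ\pi$ have the same colour, where $v$ ranges over the $k$-parameter words of length $m$.*

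Let $\Lambda$ be the set of six letters. The pattern of a word over $\Lambda\cup\{0\}$ lists the first occurrences of its non-zero letters. After renaming letters, the words with a fixed pattern of length $k$ are the $k$-parameter words. Applying Theorem A.3 once for each pattern gives:

**(GR)** For every $m$ there is $N$ such that for every $\chi:(\Lambda\cup\{0\})^N\to\{0,1\}$ there is an $m$-parameter word $\pi$ for which $\chi(w\circ\pi)$ depends only on the pattern of $w\in(\Lambda\cup\{0\})^m$.

### A.2 Connective-Free Postulates to Linear Choice Functions

**Lemma A.4.** *Let $D$ be a family of finite subsets of $\aleph_\omega$ such that every finite subset has a superset in $D$. Let $\rho$ map $D$ to ordinals, with $\rho(d)<\rho(d')$ whenever $d\subsetneq d'$, and let $\lambda=\sup\rho[D]$. Let $\gamma<\lambda$, and let $\preceq$ be a partial order on $\{1,\dots,n\}$ contained in $\le$. Then there are $e_1,\dots,e_n\in D$ with*
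$$\gamma<\rho(e_1)<\dots<\rho(e_n)<\lambda,\qquad e_j\subseteq e_i\iff j\preceq i .$$

*Proof.* Every member of $D$ has a proper superset in $D$, so $\lambda$ is a limit ordinal that is not attained. For finite $p$ and $\beta<\lambda$, we can therefore fix $h(p,\beta)\in D$ with $p\subseteq h(p,\beta)$ and $\rho(h(p,\beta))>\beta$.

Choose $\theta\in\{\aleph_0,\aleph_n\}$ so that the cofinality of $\lambda$ is not in the interval $(\theta,\theta^{+n}]$. This is possible because the two intervals are disjoint. Take $M\subseteq\aleph_\omega$ of size $\theta^{+n}$.

Every $X\subseteq\lambda$ with $|X|\le|M|$ is *dominated* by some $\Gamma\subseteq\lambda$ with $|\Gamma|\le\theta$, meaning that each element of $X$ is at most some element of $\Gamma$. If the cofinality is at most $\theta$, take a cofinal set. Otherwise the cofinality exceeds $|M|$, and a single bound suffices.

Put $\Gamma_1=\{\gamma\}$. For $\bar\alpha\in M^n$ and $\bar\beta\in\Gamma_1\times\dots\times\Gamma_i$, define recursively
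$$e_i(\bar\alpha,\bar\beta)=h\Big(\{\alpha_i\}\cup\bigcup_{j\prec i}e_j(\bar\alpha,\beta_1,\dots,\beta_j),\ \beta_i\Big).$$
There are at most $|M|$ such sets. Let $\Gamma_{i+1}\subseteq\lambda$ have size at most $\theta$ and dominate their $\rho$-values. Note that $e_i$ depends on $\alpha_j$ only if $j\preceq i$.

For finite $u\subseteq M$, let $\Phi(u)$ be the union of all $e_i(\bar\alpha,\bar\beta)$ with $i\le n$ and $\bar\alpha\in u^n$. Then $|\Phi(u)|\le\theta$. Take $\alpha_1,\dots,\alpha_n$ from Theorem A.1. Put $\beta_1=\gamma$, and successively choose $\beta_{i+1}\in\Gamma_{i+1}$ with $\beta_{i+1}\ge\rho(e_i)$.

The $\rho$-values increase as required, and $j\preceq i$ gives $e_j\subseteq e_i$. If $j\not\preceq i$, replacing $\alpha_j$ by $\alpha_i$ does not change $e_i$. Hence $e_i\subseteq\Phi(\{\alpha_k:k\ne j\})$, and so $\alpha_j\in e_j\setminus e_i$. □

**The structure $\mathcal R^*$.** Let $P$ consist of an element $x_0$ and all pairs $(c,p)$, where $c\in\{\mathrm{in},\mathrm{out}\}$ and $p\subseteq\aleph_\omega$ is finite. Order $P$ by letting $(c,q)\le(c,p)$ if $p\subseteq q$, and $(\mathrm{in},p)\le x_0$ for all $p$. There are no other strict comparisons.

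The alternatives are the pairs $(W,m)$ with $W\subseteq P$ finite and $m\in\mathbb N$. All sets of alternatives are inputs. The realizable sets are
$$R_x=\{(W,m): w\le x\text{ for some }w\in W\}\qquad(x\in P),$$
and $K^*=R_{x_0}$. For $Y\subseteq P$, write $U_Y=\bigcup_{y\in Y}R_y$. The alternatives $(\{x\},m)$ show:

**(†)** If all but finitely many elements of $R_x$ lie in $U_Y$, then $x\le y$ for some $y\in Y$.

In particular, $R_x\subseteq R_y$ if and only if $x\le y$.

*Proof of Theorem 4.2.* Proposition 4.1 gives (c)⇒(a), and (a)⇒(b) is trivial. For (b)⇒(c), let $\nabla$ be basic for $\mathcal R^*$ and satisfy $\Sigma$.

**[Step 1: Well-ordering the outputs.]** Let $D=\{x\neq x_0:\nabla(R_x)=R_x\}$, and let $\emptyset\ne Y\subseteq D$. By (†), there is $y\in Y$ with $\nabla(U_Y)\subseteq R_y\subseteq U_Y$. Lemma 2.1(a) gives $\nabla(U_Y)=R_y$.

Enumerate $D$ by transfinite recursion, always taking next the element chosen in this way from the set of remaining elements. Let $\rho(y)$ be the position of $y$. By Lemma 2.1(a) again,
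$$\nabla(U_Y)=R_y\quad\text{for the }y\in Y\text{ with least }\rho(y).\tag{1}$$

If $x<y$ are in $D$, then $U_{\{x,y\}}=R_y$, so $\rho(y)<\rho(x)$. By Lemma 2.1(b), $\nabla(R_{(c,p)})=R_{(c,q)}$ for some $(c,q)\in D$ with $q\supseteq p$. Hence Lemma A.4 applies to each family $\{p:(c,p)\in D\}$. Call the two suprema $\lambda_{\mathrm{in}}$ and $\lambda_{\mathrm{out}}$.

We show that all conservative functions satisfy $\Sigma$ if $\lambda_{\mathrm{in}}\le\lambda_{\mathrm{out}}$, and that all radical functions do otherwise. Suppose that a function $\nabla_0$ of the respective kind, with fallback $K$, violates a postulate of $\Sigma$ at some inputs. Let $\mathbb T$ consist of these inputs, their outputs, and $K$. This family is finite and closed under $\nabla_0$.

**[Step 2: Copying the outputs.]** Consider the values of $\nabla_0$ on $\mathbb T$ other than $K$. Call such a value *inner* if it is a subset of $K$, and *outer* otherwise. List $K=E_0$ first, and then the two groups, each in the order defining $\nabla_0$. Put the inner group first in the conservative case and last in the radical case. Call the list $E_0,\dots,E_n$.

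By (Con) or (Rad2), respectively, this regrouping does not affect any choice:
$$\text{for }S\in\mathbb T,\ \nabla_0(S)\text{ is the first }E_i\subseteq S,\text{ and is }K\text{ if there is none.}\tag{2}$$

Since $\nabla_0(E_j)=E_j$, the inclusion $E_i\subseteq E_j$ implies $j\le i$. By (Rad1), which holds in both cases, no inner value is contained in an outer one. Clearly no outer value is contained in an inner one.

Apply Lemma A.4 to each group, where $j\preceq i$ means $E_i\subseteq E_j$. Use the in-copy for the inner group and the out-copy for the outer group. The supremum for the first group is at most that for the second. So in the second application, we may take for $\gamma$ the largest $\rho$-value used in the first (or $0$ if there is none). We obtain $x_1,\dots,x_n\in D$ with $\rho(x_1)<\dots<\rho(x_n)$ and
$$x_i\le x_j\iff E_i\subseteq E_j\qquad(0\le i,j\le n).$$

**[Step 3: Copying the inputs.]** Choose distinct numbers $m_T$ for $T\in\mathbb T$, and let $a_T=(\{x_j:T\subseteq E_j\},m_T)$. Then $a_T\in R_{x_i}$ if and only if $T\subseteq E_i$. For $S\in\mathbb T$, define
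$$f(S)=\{a_T:T\in\mathbb T,\ T\subseteq S\}\cup\bigcup\{R_{x_i}:E_i\subseteq S\}.$$
We have $a_T\in f(S)$ exactly when $T\subseteq S$. Thus $f$ preserves and reflects inclusion. Moreover, $f(E_i)=R_{x_i}$, and in particular $f(K)=K^*$.

We check that $\nabla(f(S))=f(\nabla_0(S))$.

- If $K\subseteq S$, both sides are $K^*$ by (SS2).
- If $S$ contains no $E_i$, then $f(S)$ is finite and hence not feasible. Both sides are again $K^*$.
- Otherwise, $Y=\{x_i:E_i\subseteq S\}$ is a non-empty subset of $D$. By (†), $\nabla(f(S))\subseteq U_Y\subseteq f(S)$. So $\nabla(f(S))=\nabla(U_Y)$, and (1) and (2) give the claim.

Hence $f$ preserves the truth value of every connective-free formula, and $\nabla$ violates $\Sigma$. This contradiction proves (c).

Finally, the connective-free postulates valid for conservative functions form a guaranteed set, and so do those valid for radical functions. By (c), every guaranteed set is contained in one of the two. The example after Proposition 4.1 shows that neither contains the other. □

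### A.3 Local Postulates to Liftings

Fix a finitely guaranteed set $\Sigma$ of local postulates.

A *system* is a finite linearly ordered set $V$, coloured with in and out, together with a family of non-empty subsets called *edges*. A *selection* $c$ assigns to each $S\subseteq V$ that contains an edge one such edge, subject to
$$c(S)\subseteq T\subseteq S\ \Longrightarrow\ c(T)=c(S).\tag{3}$$
It is a *$\Sigma$-selection* if the part $\psi$ of each postulate in $\Sigma$ holds whenever $c(S_i)$ is defined for all $i\in I$. Here $\nabla$ is read as $c$, and $K$ as the set of in-points.

We use two observations.

**[Existence]** Every system has a $\Sigma$-selection. Let $K$ consist of the in-points and one new point, and let the edges and $K$ be realizable. A subset of $V$ is then open exactly when it contains an edge. So a basic function satisfying $\Sigma$ restricts to a $\Sigma$-selection.

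**[Pull-back]** Let $g$ map the points of a system $\mathbf B$ to disjoint non-empty sets of points of the same colour in a system $\mathbf H$. Extend $g$ to sets by taking unions. Suppose the edges of $\mathbf H$ within the image of $\mathbf B$ are exactly the images of the edges of $\mathbf B$. Then a $\Sigma$-selection $c$ on $\mathbf H$ yields the $\Sigma$-selection $g^{-1}\circ c\circ g$ on $\mathbf B$. Indeed, $g$ is injective on sets and commutes with all operations allowed in $\psi$.

A pair of incomparable edges is *clean* if its union contains no third edge.

**Lemma A.5.** *Let $\mathbf B$ be a system whose in-points come first. There are a $\Sigma$-selection $c$ on $\mathbf B$ and a table $\tau$ such that, for every clean pair, $c(E\cup F)=E$ if and only if $E<_\tau F$.*

*Proof.* Let $1<\dots<m$ be the points of $\mathbf B$, and take $N$ from (GR). For each $m$-parameter word $\pi$ of length $N$, define a system $\mathbf B_\pi$. Its points are the positions $x$ with $\pi(x)\ne0$, in their natural order and with the colour of $\pi(x)$. Its edges are the sets $\pi^{-1}(F)$ for the edges $F$ of $\mathbf B$. Let $\mathbf H$ be the disjoint union of all $\mathbf B_\pi$, placed one after another.

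View systems as relational structures by coding edges as increasing tuples. The structure induced on the union of a clean pair is determined by the word of the pair. Take $\mathbf H'$ from Theorem A.2 for $\mathbf H$ and for the finitely many such structures occurring in $\mathbf H$. Choose a $\Sigma$-selection on $\mathbf H'$, and colour each copy of such a structure by which of its two edges is selected from the union. Pulling back from a homogeneous copy of $\mathbf H$ gives a $\Sigma$-selection $c_{\mathbf H}$ on $\mathbf H$. For clean pairs, whether $c_{\mathbf H}(E\cup F)=E$ depends only on the word of $(E,F)$.

For $v\in(\Lambda\cup\{0\})^N$, put $\chi(v)=1$ if deleting the zeros from $v$ gives the word of a clean pair $(E,F)$ of $\mathbf H$ with $c_{\mathbf H}(E\cup F)=E$. Otherwise put $\chi(v)=0$. Take $\pi$ from (GR), and let $c$ be the pull-back of $c_{\mathbf H}$ along $b\mapsto\pi^{-1}(b)$ into $\mathbf B_\pi$.

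Let $(E,F)$ be clean in $\mathbf B$, and let $w$ be its word with $0$ inserted at the points outside $E\cup F$. The image pair is clean, and its word is $w\circ\pi$ without the zeros. So $c(E\cup F)=E$ exactly when $\chi(w\circ\pi)=1$, which depends only on the pattern of $(E,F)$. This determines $\tau$ on the patterns of clean pairs, consistently with mirror images. Complete it arbitrarily to a table. □

An *instance* is a system whose in-points come first and whose edges form an antichain. A table $\tau$ *fits* an instance if the instance has a $\Sigma$-selection $c$ with $c(S)<_\tau E$ for all edges $E\subseteq S$ other than $c(S)$.

**Lemma A.6.** *Every instance is fitted by some table.*

*Proof.* We extend the instance to a system $\mathbf B$. Add a *twin* $a'$ of each original point $a$. For each ordered pair $(E,G)$ of distinct edges, add two private copies of $E\setminus G$, one *early* and one *late*. All copies keep the colour of their originals.

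Put the in-points first. Within each colour, list the originals in their given order, then all early copies, then all twins, then all late copies.

For a set $S$ of originals, let $S'$ be the set of their twins and $\hat S=S\cup S'$. The edges of $\mathbf B$ are the sets $\hat E$ for the original edges $E$, together with the *probes*
$$P^\varepsilon_{E,G}=E\cup(E\cap G)'\cup(\text{the }\varepsilon\text{ copy of }E\setminus G),\qquad\varepsilon\in\{\text{early},\text{late}\}.$$
Each probe has a point that lies in no other edge. Take $c$ and $\tau$ from Lemma A.5. We record two facts.

(i) *The pair $(\hat E,P^\varepsilon_{E,G})$ is clean, and exactly one of the two probes $P^\varepsilon_{E,G}$ is $<_\tau\hat E$.* The two sets are incomparable because $E\setminus G\neq\emptyset$. Their union contains no other probe, and it contains $\hat F$ only if $F\subseteq E$, that is, $F=E$.

In a colour that meets $E\setminus G$, the letters first appear in the order $\mathsf{b\,r\,l}$ for the early probe and $\mathsf{b\,l\,r}$ for the late probe. In any other colour only $\mathsf b$ can appear. So the two patterns are mirror images.

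(ii) *Each pair $(P^\varepsilon_{E,G},P^\delta_{G,E})$ is clean and has the same pattern as $(E,G)$.* The twins in the union are those of $E\cap G$, and $E\cap G$ contains no original edge. Hence the pair is clean. Within each colour the originals come first, and each later point carries the same letter as its original. Hence the patterns agree.

Pull $c$ back to the instance along $a\mapsto\{a,a'\}$. We show that the result witnesses that $\tau$ fits. Suppose instead that $c(\hat S)=\hat G$, while some original edge $E\subseteq S$ has $E<_\tau G$.

By (i), choose $P=P^\varepsilon_{E,G}$ with $\hat E<_\tau P$, and $Q=P^\delta_{G,E}$ with $Q<_\tau\hat G$. By (ii), $P<_\tau Q$. All three pairs are clean, so
$$c(\hat E\cup P)=\hat E,\qquad c(P\cup Q)=P,\qquad c(Q\cup\hat G)=Q.$$

The edges within $W=\hat S\cup P\cup Q$ are $P$, $Q$ and the edges within $\hat S$. By (3), the first two equations exclude $c(W)=P$ and $c(W)=Q$. Hence $c(W)\subseteq\hat S$, and (3) gives $c(W)=c(\hat S)=\hat G$. Applying (3) once more gives $c(Q\cup\hat G)=\hat G$, which contradicts the third equation. □

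*Proof of Theorem 5.3.* The right-to-left direction holds because $\tau$-functions exist on every finite structure.

For the converse, suppose each table fails to fit some instance. Form the disjoint union of these finitely many instances, with all in-points first and the order within each part preserved. By Lemma A.6, some table fits the union. By pull-back it fits every part, a contradiction. So one table $\tau$ fits all instances.

In an instance with three edges, the edge selected from the whole point set is $<_\tau$ both others. Thus $<_\tau$ has no 3-cycle on an antichain, and $\tau$ is a lifting.

Consider a $\tau$-function. If $\emptyset\notin\mathbb E$, the minimal realizable sets are the edges of an instance. On open inputs, the function agrees with the $\Sigma$-selection witnessing that $\tau$ fits this instance. So it satisfies $\Sigma$.

If $\emptyset\in\mathbb E$, the function maps all open inputs to $\emptyset$. It then coincides with the only basic function for the realizable sets $\{\emptyset,K\}$, which satisfies $\Sigma$ by assumption. □

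### A.4 Neutral Postulates

*Proof of Theorem 5.4.* Each $\mathrm{Th}_{st}$ is finitely guaranteed. Let $\Sigma$ be neutral and finitely guaranteed, and let $\tau$ be a lifting that fits all instances.

**[At most four.]** Consider frames in which all points are out. Up to mirror images, the patterns of incomparable pairs are $\mathsf{lr}$, $\mathsf{lrb}$, $\mathsf{lbr}$ and $\mathsf{blr}$.

Let $E,F$ be incomparable with $\min E<\min F$. Insert a new point $z$ between these two minima. Both $(E,\{z\})$ and $(\{z\},F)$ have the pattern $\mathsf{lr}$. By transitivity, $E<_\tau F$ if and only if $\mathsf{lr}\in\tau$. So on these frames $\tau$ is determined by its decisions on $\mathsf{lr}$ and $\mathsf{blr}$, and it equals some $\tau_{st}$.

Neither $\Sigma$ nor $\tau_{st}$ depends on colours. Recolouring all points as out therefore shows that $\tau_{st}$ fits every instance. As in the proof of Theorem 5.3, $\Sigma\subseteq\mathrm{Th}_{st}$.

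**[Separating postulates.]** A *list* is a finite non-empty sequence of pairs $(E_i,F_i)$ of distinct outputs other than $K$, such that $E_i$ is chosen from an input containing $F_i$. For a $\tau$-function this implies $E_i<_\tau F_i$. Put
$$G=\bigcup_i(E_i\setminus F_i),\quad L=\bigcup_i(F_i\setminus E_i),\quad U=\bigcup_i(E_i\cup F_i),\quad Z=\bigcap_i(E_i\cap F_i).$$
For fixed numbers and lengths of lists, the following are neutral postulates in $\mathrm{Th}_{st}$.

1. If $s=+$, then $L\ne U$. If $s=-$, then $G\ne U$. To see this, consider the first point of $U$.
2. If $s=t=+$, then $G\not\subseteq L$. If $s=t=-$, then $L\not\subseteq G$. Here consider the first point of $G\cup L$.
3. Take finitely many lists, at least one, whose sets $Z$ together cover all their sets $U$. Then some list has $G\not\subseteq L$ if $t=+$, and some list has $L\not\subseteq G$ if $t=-$. Indeed, the first point of all the sets $U$ lies in the set $Z$ of some list. Every pair of that list is decided by the sign $t$, so the argument for postulate 2 applies.

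**[Separating structures.]** In both structures below, $K$ is a singleton consisting of an additional point.

Take the points $1<\dots<8$ and the realizable sets $15,26,37,48,56,78$, written without braces. The four pairs
$$\{15,78\},\qquad\{26,78\},\qquad\{37,56\},\qquad\{48,56\}$$
are clean, so they yield a list. If they are decided by the sign $+$, then $L\subseteq G=U$. If they are decided by $-$, then $G\subseteq L=U$. Here the deciding sign is $s$, so postulate 1 separates theories with different first signs, in both directions.

Now take two disjoint copies of these points and sets. Let the realizable sets be the sets $\{z\}\cup E$, where $E$ is one of the six sets of one copy and $z$ is a point of the other copy. For each of the 16 points $z$, adding $z$ to the four pairs of the other copy gives four clean pairs. They yield a list with $Z=\{z\}$.

Under $\tau_{ss}$, all 16 lists are decided by $s$. This violates postulate 3 of $\mathrm{Th}_{s,-s}$. Under $\tau_{s,-s}$, the list of the first of the 16 points is decided by $-s$. This violates postulate 2 of $\mathrm{Th}_{ss}$. Hence none of the four theories contains another. □

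### A.5 Extended and Non-Local Postulates

*Proof of Proposition 5.5(a).* Let $\Sigma$ be the given set. The existence of $\Sigma$-selections still holds if "$t\in\mathbb E$" is read as "$t$ is an edge". So does pull-back along induced copies.

Fix a finite structure with $\mathbb S=\mathcal P(A)$, order $A$, and colour it by $K$. If $\emptyset\in\mathbb E$, regard $\emptyset$ as an additional edge of every system below, without coding it in the signature.

Let $\mathbf H$ be the disjoint union of the systems on $A$ with edge sets $\mathbb F$, for all $\mathbb F\subseteq\mathbb E$. Take $\mathbf H'$ from Theorem A.2, for all induced substructures of $\mathbf H$, and take a $\Sigma$-selection on it. Colour each copy of such a substructure that contains an edge by the positions which the selected edge occupies in it.

A homogeneous copy of $\mathbf H$ gives $\Sigma$-selections $c_{\mathbb F}$ on $A$ such that $c_{\mathbb F}(S)$ depends only on $S$ and $\mathbb F\cap\mathcal P(S)$. Put $c=c_{\mathbb E}$.

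Suppose that $c(S_{i+1})\subseteq S_i$ for all $i$ modulo $k$. Let $\mathbb F$ consist of the realizable sets contained in some $S_i$. Then $c_{\mathbb F}(S_i)=c(S_i)$ for all $i$. The set $E=c_{\mathbb F}(A)$ is contained in some $S_j$. Whenever $E\subseteq S_j$, condition (3) gives $c(S_j)=E$, and hence $E\subseteq S_{j-1}$. Going around the cycle shows that all $c(S_i)$ equal $E$.

So the relation that places $c(S)$ before each other realizable subset of $S$ is acyclic. Extend it to a linear order and move $K$ to the front. The resulting linear function agrees with $c$ on open inputs, and therefore satisfies $\Sigma$. □

*Proof of Proposition 5.5(b).* Let (Tri) state that there is no partition of $K$ into non-empty sets $X,Y,Z$, each chosen from itself, with
$$\nabla(X\cup Y)=\nabla(X\cup Z)=X,\qquad\nabla(Y\cup Z)=Y.$$
Let $A=K=\{1,2,3\}$ and $\mathbb S=\mathcal P(A)$, and let $K$ and the singletons be realizable. Then every linear function violates (Tri).

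We show that (Tri) is finitely guaranteed. A *triangle* is a partition of $K$ into three minimal realizable sets. Pick triangles $\Delta_1,\Delta_2,\dots$ for as long as possible, such that no union of two members of $\Delta_j$ contains a member of an earlier triangle. Orient each picked triangle cyclically.

Define $\nabla$ on an open input $S$ as follows. If $S$ contains a member of a picked triangle, use the first such triangle. As $K\not\subseteq S$, the input contains one or two of its members. Return the single member, or the winner of the two under the orientation. If no picked triangle applies, return the first minimal realizable subset of $S$ in some fixed order. Map all other inputs to $K$.

Two open inputs that contain each other's outputs use the same triangle, or none. So they have the same output, and $\nabla$ is basic.

Suppose $X,Y,Z$ violate (Tri). They are outputs other than $K$, so they form a triangle. Since the picking stopped, one of their pairwise unions contains a member of a picked triangle. Let $\Delta_j$ be the first picked triangle for which this happens.

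The output $W$ of that union belongs to both $\Delta_j$ and $\{X,Y,Z\}$. The pairwise union $K\setminus W$ contains the other two members of $\Delta_j$, so its output is a second common member. Two members determine a triangle, and thus $\Delta_j=\{X,Y,Z\}$. All three pairwise unions are then decided by the cyclic orientation of $\Delta_j$. Hence $X$ cannot be chosen from two of them, a contradiction. □
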